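# The Complexity Threshold for Constant Capacity Multicommodity Fixed-Charge Network Design

Claude

*Autonomous unpublished manuscript*

**Keywords:** service networks; computational complexity; directed walls; dynamic programming

## Abstract

In constant capacity multicommodity fixed-charge network design, $k$ unit-demand commodities are routed through a directed network with arc capacity $L$, at minimum total fixed and routing cost. Cui and Mirchandani showed that this problem is NP-complete for $L=2$ when $k$ is unbounded. We determine its complexity for all fixed $L$ and $k$: it is NP-complete if $k\ge 2L$, and solvable exactly in polynomial time if $k\le 2L-1$. The reduction for $k=2L$ uses two origin–destination pairs, no routing costs, and fixed costs written in binary. The algorithm also handles unequal capacities, provided that each exceeds $k/2$. The exponent of its running time depends on $k$.

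## 1. Introduction

The designer of a service network pays once to open an arc and again for each shipment that uses it. Fixed costs draw the shipments onto common arcs, while capacities push them apart. Cui and Mirchandani (n.d.) study a basic model of this trade-off, network design with a constant arc capacity limit (NDCL). Each commodity follows one directed path, and each arc carries at most $L$ commodities. Their main theorem says that NDCL is NP-complete for $L=2$, and for every larger fixed $L$. Their reduction starts from three-dimensional matching and uses an unbounded number of commodities.

This paper finds the exact number of commodities at which hardness begins. For every fixed $L\ge1$, NDCL is NP-complete with $2L$ commodities, and an optimal design can be found in polynomial time with $2L-1$ or fewer. For capacity two, three commodities are therefore tractable and four are hard. The hard instances have exponentially large fixed costs, so we do not claim strong NP-hardness. The algorithm has a very large exponent and serves only to classify the problem.

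The closest earlier work concerns feasibility. Fortune et al. (1980) prove that the directed disjoint paths problem is NP-complete for two pairs, which is the case $L=1$. Bentert et al. (2026) prove NP-completeness for node congestion $L$ and $k\ge 3L-1$ pairs. Node splitting carries this over to NDCL, and it is the best earlier bound that we know. They also decide feasibility in polynomial time for three pairs and congestion two. For the design problem, we lower $3L-1$ to $2L$ and show that no further decrease is possible unless P = NP.

Exact algorithms are known for several related problems. When $k\le L$ and routing is free, NDCL is the directed Steiner network problem, which Feldman and Ruhl (2006) solve for fixed $k$. A recent preprint (arXiv:2612.36151) treats single-commodity fixed-charge flows of fixed value. Amiri (2026), Cao et al. (2026), and Lochet et al. (2026) solve the directed disjoint shortest paths problem for fixed $k$. In NDCL, different commodities compete for capacity, and their optimal routes can be far from shortest.

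Several of our tools come from this literature. The reduction adapts the stack of switches of Fortune et al. (1980). The algorithm is a dynamic program over regions that are defined by distances and crossed only a few times by the solution, as in Lochet et al. (2026). Its boundaries are kept small by balanced separation, as in Robertson and Seymour (1995). Walls are used for routing with congestion two by Edwards et al. (2017) and Giannopoulou et al. (2022). Apart from standard flow theory, the analysis relies on one external result, the directed grid theorem of Kawarabayashi and Kreutzer (2015). The central step is a rerouting lemma that controls the loads outside a given subgraph. It uses the fact that, when $k<2L$, any two full arcs carry a common commodity.

Section 2 states the model and proves hardness. Section 3 develops the algorithm, and Section 4 lists the remaining questions.

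## 2. Model and Hardness

### 2.1. Problem Definition

Let $G=(N,A)$ be a directed graph. Arc $a$ has a fixed cost $f_a$ and a routing cost $c_a$, both non-negative integers written in binary, and an integer capacity $u_a$. Commodity $i\in\{1,\dots,k\}$ sends one unit from $s_i$ to $t_i$. Write $A^+(v)$ and $A^-(v)$ for the arcs leaving and entering $v$. The model is

$$\min\ \sum_{a\in A} f_a z_a+\sum_{a\in A}c_a\sum_{i=1}^k x_a^i \tag{1}$$

subject to

$$\sum_{a\in A^+(v)}x_a^i-\sum_{a\in A^-(v)}x_a^i=\mathbf 1[v=s_i]-\mathbf 1[v=t_i]\qquad \forall v,\ \forall i, \tag{2}$$

$$\sum_{i=1}^k x_a^i\le u_a z_a,\qquad x_a^i,\ z_a\in\{0,1\}\qquad \forall a,\ \forall i. \tag{3}$$

NDCL is the case in which $u_a=L$ for all $a$. The decision version asks whether a given budget can be met.

Paths are directed and simple, and may consist of one node. The *load* that a family of paths puts on an arc is the number of its paths using that arc. The family *respects* a capacity function if no load exceeds the capacity. An arc is *full* if its load equals its capacity. Deleting cycles raises neither loads nor cost. We may therefore regard a solution as a *routing*, that is, a family of $s_i$–$t_i$ paths respecting $u$, and we may always replace walks by paths.

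### 2.2. Computational Hardness

We reduce from 3-SAT. Take a formula with $n$ clauses. Number the pairs of occurrences of complementary literals as $j=1,\dots,m$, and call the two occurrences in each pair its members 1 and 2.

A *gate* is an arc with two end nodes of its own. A *link* $g\to g'$ is an arc from the head of gate $g$ to the tail of gate $g'$. Create gates $R_0,\dots,R_m$, $B_0,\dots,B_m$, and $Q_0,\dots,Q_n$. For every $j$ and every $\nu\in\{1,2\}$, create gates $X_j^\nu,Y_j^\nu,Z_j^\nu$ and links

$$R_{j-1}\to X_j^\nu\to Y_j^\nu\to R_j,\qquad B_j\to Z_j^\nu\to X_j^{3-\nu}\to B_{j-1},\qquad Y_j^\nu\to Z_j^\nu. \tag{4}$$

Add the link $R_m\to Q_0$. Each occurrence of a literal in clause $i$ receives a *lane* from $Q_{i-1}$ to $Q_i$. The lane passes through $Y_j^\nu\to Z_j^\nu$ for every pair $j$ of which the occurrence is member $\nu$, in increasing order of $j$. Add the links needed to complete the lanes.

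There are $L$ *red* commodities from the tail of $R_0$ to the head of $Q_n$, and $L$ *blue* commodities from the tail of $B_m$ to the head of $B_0$. Every arc has capacity $L$. Each of the two links $R_{j-1}\to X_j^\nu$ has fixed cost $2^{m-j}$. All other costs are zero.

**Lemma 1.** *In a routing of cost less than $2^m$, every $j$ has an index $\nu=\nu(j)$ such that all red paths follow the first sequence in (4) and all blue paths follow the second.*

*Proof.* We use induction on $j$. All red paths use $R_{j-1}$ and all blue paths use $B_{j-1}$. This follows from the position of the terminals if $j=1$, and from the induction hypothesis otherwise. If both links leaving $R_{j-1}$ were used, the cost would be at least $\sum_{i<j}2^{m-i}+2\cdot2^{m-j}=2^m$. Hence all red paths enter the same gate $X_j^\nu$.

A gate used by all paths of one color is closed to the other color. The red paths cannot enter $B_{j-1}$, so they continue to $Y_j^\nu$. The blue paths must reach $B_{j-1}$ from $X_j^{3-\nu}$. They cannot reach that gate from $R_{j-1}$, so they come from $Z_j^\nu$. They cannot reach $Z_j^\nu$ from $Y_j^\nu$, so they come from $B_j$. Finally, the red paths cannot enter $Z_j^\nu$, so they continue to $R_j$. □

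**Lemma 2.** *A routing of cost less than $2^m$ exists if and only if the formula is satisfiable.*

*Proof.* Given a satisfying assignment, select one true occurrence in each clause. For every pair $j$, let $\nu(j)$ be a member that is not selected. Route both colors as in Lemma 1, and continue the red paths along the selected lanes. The two colors share no arc, and the cost is $2^m-1$.

Conversely, take a routing of cost less than $2^m$ and follow one red path beyond $R_m$. Suppose it enters $Y_j^\mu$. By Lemma 1 it has already visited $Y_j^{\nu(j)}$, so $\mu=3-\nu(j)$. It has also visited $R_j$ and $X_j^{3-\mu}$. It must therefore go to $Z_j^\mu$ and then stay on the same lane. Thus it traverses a complete lane of every clause, and never the lanes of both members of a pair. The corresponding literals can all be made true. □

**Theorem 1.** *For every fixed $L\ge1$ and $k\ge2L$, the decision version of NDCL is NP-complete, even without routing costs. For $k=2L$, two origin–destination pairs suffice.*

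*Proof.* A routing is a certificate of polynomial size. The construction has polynomial size because costs are written in binary, so Lemma 2 settles $k=2L$. For larger $k$, give each additional commodity an isolated arc of cost zero. □

## 3. Solving the NDCL Model Below the Threshold

Throughout this section, $k$ is fixed and $u_a>k/2$ for every arc. The case $k=1$ is a shortest path problem, so let $k\ge2$. An integer greater than $k/2$ is then at least 2. A *constant* is a number that depends only on $k$.

Section 3.2 shows how to reroute the commodities through a wall. Section 3.3 constructs a polynomial family of cut-sets. Section 3.4 shows that some member of this family divides an optimal routing in a balanced way, since otherwise a cheap wall would improve the routing. Section 3.5 turns these divisions into an algorithm.

### 3.1. Walls and rank

A *wall of order $m$* is the union of $m$ disjoint directed cycles $O_1,\dots,O_m$ and $2m$ disjoint paths $W_1,\dots,W_{2m}$, called *spokes*, with the following properties.

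- Each spoke meets each cycle in a path with at least one arc.
- Each cycle meets the spokes in the cyclic order $W_1,\dots,W_{2m}$.
- Odd spokes run from $O_1$ to $O_m$ through the cycles in order. Even spokes run from $O_m$ to $O_1$ in reverse order.

We call $(W_{2j-1},W_{2j})$ a *spoke pair*. Any $m'$ cycles and $m'$ spoke pairs give a wall of order $m'$ once the ends of the spokes are trimmed.

A node set $Z$ is *well-linked* if, for all $Z',Z''\subseteq Z$ of equal size, there are $|Z'|$ node-disjoint paths from $Z'$ to $Z''$ that avoid $Z\setminus(Z'\cup Z'')$. We use the following form of the directed grid theorem. It is a special case of Theorem 4.2 in Kawarabayashi et al. (2020).

**Theorem 2** (Kawarabayashi and Kreutzer). *For every $m$ there is an integer $\omega\ge m$ with the following property. If a digraph has a well-linked set $Z$ of size $\omega$, then it contains a wall of order $m$ such that, for every set $B$ consisting of one node of each of $O_1,\dots,O_m$, there are $m$ node-disjoint paths from $Z$ to $B$ and $m$ node-disjoint paths from $B$ to $Z$.*

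Let $H$ be a subgraph of $G$ containing a wall $\Gamma$ of order $m$. A node set $F$ with $|F|<m$ misses a cycle and a spoke pair. Hence the cycles $O_i$ that avoid $F$ all lie in one strong component of $H-F$. Call its node set the *core* $C(F)$, and put $C(F)=\emptyset$ when $|F|\ge m$. The non-empty cores form a haven in the sense of Johnson et al. (2001). Enlarging $F$ can only shrink the core.

The *rank* of a node set or path $Y$ is

$$\rho(Y)=\min\{|F|:\ Y\cap C(F)=\emptyset\}.$$

Rank is monotone and subadditive. It is at most 1 on single nodes and at most $m$ on all sets. Consequently, a path of rank at least $y+y'$, with $y\ge1$, has a prefix of rank exactly $y$, and its remaining nodes have rank at least $y'$. Enlarging $H$ while keeping $\Gamma$ can only increase ranks.

### 3.2. Rerouting through a wall

Put $m_0=k(2k^3+k+1)$. In a wall of order $m_0$, divide the cycles into consecutive groups of $k$. A *band* consists of one group and the parts of all spokes between its first and last cycles. The bands are disjoint and strongly connected. Call the last $k$ bands *targets*.

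**Lemma 3.** *Let $w^{\rm in}$ and $w^{\rm out}$ be non-negative integer capacity functions on $A$, both positive on a wall of order $m_0$. Consider $q\le k$ origin–destination pairs. Suppose that, for each target,*

- *there are $q$ paths respecting $w^{\rm in}$, one from each origin to the target, and*
- *there are $q$ paths respecting $w^{\rm out}$, one from the target to each destination.*

*Then the pairs can be joined by paths respecting $w^{\rm in}+w^{\rm out}$.*

*Proof.* Stop each path from an origin as soon as it has met its target or $k$ distinct bands. Shorten the paths to the destinations in the same way, reading them backwards. The shortened paths meet at most $2k^3$ bands. Choose a band $D$ that they avoid and that is not a target.

On each cycle of $D$, call the subpath from its first node on $W_1$ to its last node on $W_{2k}$ a *row*. Call the parts of $W_1,W_3,\dots,W_{2k-1}$ in $D$ *columns*. The $k$ rows are disjoint, the $k$ columns are disjoint, and every row meets every column.

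We first route the origins to the starts of distinct rows, respecting $w^{\rm in}$ and using no row arc. Delete the row arcs, and join each row start to a new sink by an arc of capacity one. If the required flow does not exist, some $X\subseteq N$ contains $q'$ origins, counted with multiplicity, and has outgoing capacity less than $q'$. Let $E$ be the set of arcs of positive capacity leaving $X$. Then $|E|<k$. Call a band other than $D$ *clean* if it contains no arc of $E$.

Some cycle of $D$, together with its arc to the sink, avoids $E$. Some spoke pair with indices above $2k$ also avoids $E$. From any clean band we can follow one of these spokes to that cycle, and then follow the cycle to its row start and the sink. This uses no row arc and no arc of $E$. Hence every clean band is disjoint from $X$.

Some target is clean. Each shortened path for this target either reaches it or meets $k$ bands other than $D$, so it meets a clean band. The $q'$ such paths that start in $X$ therefore leave $X$. They avoid $D$ and respect $w^{\rm in}$, which contradicts the capacity of the cut.

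Next we route the ends of distinct columns to the destinations, respecting $w^{\rm out}$ and using no column arc. Delete the column arcs, and join a new source to each column end by an arc of capacity one. If the flow does not exist, some $X\subseteq N$ contains $q'$ destinations and has incoming capacity less than $q'$. Define $E$ and the clean bands from the arcs of positive capacity entering $X$. For some column, both its spoke and its arc from the source avoid $E$. This spoke leads from the column end to a clean target, because the targets come after $D$. From there, a spoke pair with indices above $2k$ that avoids $E$ leads to every clean band. Again all clean bands miss $X$, and the shortened paths from a clean target give a contradiction.

Each commodity now travels to its row, along the row to its column, along the column, and on to its destination. The first two parts together respect $w^{\rm in}$, and the last two together respect $w^{\rm out}$. □

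The next lemma is where capacities above $k/2$ are essential.

**Lemma 4.** *For all integers $0\le q\le k$ and $\lambda\ge0$ there is an integer $\Phi(q,\lambda)\ge\lambda$, depending only on $q$, $\lambda$ and $k$, with the following property. Let $H\subseteq G$ contain a wall $\Gamma$, and let $|F_0|\le\lambda$. Let $w$ be a non-negative integer capacity function on $A$ that exceeds $k/2$ on all arcs of $H$ inside $C(F_0)$. Let $\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_q$ be paths in $G$, each of rank at least $\Phi(q,\lambda)$, that together respect $w$. Then there are $q$ paths respecting $w$, the $i$-th running from the first node of $\alpha_i$ to the last node of $\beta_i$.*

*Proof.* Call the $\alpha_i$ *fronts* and the $\beta_i$ *rears*. We use induction on $q$, starting with $\Phi(0,\lambda)=\lambda$. For $q\ge1$, put $J=4k^2+5$ and $\lambda_0=\lambda$. For $j=1,\dots,J$, put

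$$\rho_j=\Phi(q-1,\lambda_{j-1}+k),\qquad \lambda_j=\lambda_{j-1}+2k\rho_j.$$

Set $\Phi(q,\lambda)=\lambda_J+m_0+k$. Suppose that the required paths do not exist.

*Step 1: layers.* Starting at its first node, cut each front into consecutive node-disjoint *layers* $1,\dots,J$ of ranks $\rho_1,\dots,\rho_J$. Discard the part beyond layer $J$. Do the same with each rear, starting at its last node.

Choose $F_0\subseteq F_1\subseteq\dots\subseteq F_J$ with $|F_j|\le\lambda_j$ such that $C(F_j)$ avoids all layers numbered at most $j$. Since no rank exceeds the order of $\Gamma$, that order is at least $\Phi(q,\lambda)$. So $\Gamma$ has a subwall of order $m_0$ inside $C(F_J)$. Bands and targets will refer to this subwall. For every $j\ge 1$ and every node set $T$ with $|T|<k$,

$$C(F_{j-1}\cup T)\ \text{meets every layer numbered } j\text{, and contains a cycle of every band.} \tag{5}$$

The first assertion holds because $\rho_j\ge\lambda_{j-1}+k$. The second holds because a band has $k$ disjoint cycles, all avoiding $F_J$.

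*Step 2: a small cut.* Fix $j\in\{1,4\}$. The *end piece* of a rear is its suffix spanned by layers $j,\dots,1$. We claim that there are node sets $X$ and $T$, with $|T|<k$, such that:

(a) $X$ misses some band and misses $C(F_j\cup T)$. In particular, by (5), $X$ contains no whole layer numbered above $j$.

(b) Every arc $a$ leaving $X$ whose tail is not in $T$ lies on exactly $w(a)$ end pieces.

(c) There are more than $k/2$ fronts whose layers $1,\dots,j-1$ lie in $X$ and which share an arc with both ends in their first $j+1$ layers.

Let $w^{\rm out}(a)$ be the load of the end pieces on $a$. If this load is zero and $a$ is an arc of $H$ inside $C(F_{j-1})$, *raise* it to one. Put $w^{\rm in}=w-w^{\rm out}$. Both functions are non-negative. Both are positive on every raised arc, since $w\ge2$ there. All arcs of $H$ inside $C(F_j)$ are raised.

The paths from a target to the destinations required in Lemma 3 exist. Otherwise some set $Y$ misses the target, contains $q'$ destinations, and has incoming $w^{\rm out}$-capacity less than $q'$. One of the corresponding end pieces must then lie entirely in $Y$. Let $T$ be the set of tails of the arcs of positive $w^{\rm out}$-capacity entering $Y$. By (5), $C(F_{j-1}\cup T)$ has nodes both inside and outside $Y$. Some arc of $H$ inside this core therefore enters $Y$. This arc has positive $w^{\rm out}$-capacity and its tail is not in $T$, a contradiction.

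By Lemma 3, the paths from the origins must fail to exist for some target. Hence some set $X$ misses that target, contains $q'$ origins, and has outgoing $w^{\rm in}$-capacity less than $q'$. Let $T$ now be the set of tails of the arcs of positive $w^{\rm in}$-capacity leaving $X$.

An arc with $w^{\rm in}=0$ is not raised, which gives (b). The core $C(F_j\cup T)$ is strongly connected in $H$, has a node outside $X$, and contains no arc of $H$ leaving $X$. This gives (a).

By (a), each of the $q'$ fronts starting in $X$ leaves $X$ within its first $j+1$ layers. Some arc $e$ is the first exit of more than $w^{\rm in}(e)$ of them. Since fronts and rears together respect $w$, the arc $e$ must be raised. Thus $w^{\rm in}(e)=w(e)-1$, and $e$ is the first exit of $w(e)>k/2$ fronts. As $e$ lies inside $C(F_{j-1})$, it comes after their first $j-1$ layers. This gives (c).

*Step 3: a layer number that avoids the cut.* The claim for $j=1$ gives a set $S$ of more than $k/2$ commodities whose fronts share an arc within their first two layers. Let $v_0$ be the head of that arc. From now on, $X$, $T$ and the end pieces are those for $j=4$.

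By (b), a front can leave $X$ only from a node of $T$. It therefore has at most $k$ maximal subpaths inside $X$. The same holds for the part of a rear spanned by its layers above 4. By (a), each of these subpaths meets at most two layers numbered above 4. So at most $4k^2$ of the numbers $5,\dots,J$ belong to a layer that meets $X$.

Choose $g\in\{5,\dots,J\}$ such that no layer numbered $g$ meets $X$. Discard all layers above $g$. Fullness will now refer to $w$ and the shortened fronts and rears.

*Step 4: completing one commodity.* Two sets of more than $k/2$ commodities intersect. By (c), some commodity of $S$ therefore has layer 3 of its front inside $X$. By (5), there is a path $R$ in $H$, inside $C(F_2\cup T)$, from that layer to a node outside $X$. By (b), the first arc of $R$ leaving $X$ is full and lies on no front.

Let $e$ be the first arc of $R$ that is full and lies on no front of $S$, and let $v_2$ be its tail. Up to $v_2$, the path $R$ stays in $X$. Let $v_1$ be the last node of $R$, up to and including $v_2$, that lies on a front of $S$. Say that it lies on $\alpha_{i'}$. No arc of $R$ between $v_1$ and $v_2$ lies on a front of $S$, so none of these arcs is full. Since $v_1\in C(F_2)$, it comes after $v_0$ on $\alpha_{i'}$.

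If some commodity $i$ has both its front and its rear on $e$, complete it by joining them at $v_2$.

Otherwise $e$ carries $w(e)>k/2$ different commodities. One of them, say $i$, belongs to $S$, and it must use $e$ on its rear. Complete $i$ by following

$$\alpha_i\ \text{to } v_0,\qquad \alpha_{i'}\ \text{to } v_1,\qquad R\ \text{to } v_2,\qquad \beta_i\ \text{to its last node}.$$

If $i'\ne i$, reserve the part of $\alpha_{i'}$ up to $v_0$ for commodity $i'$, and take the part of $\alpha_i$ from $v_0$ onward as its new front.

In both cases, the completed walk, any reserved part, and the remaining $q-1$ fronts and rears together respect $w$. Indeed, loads can rise only on $R$ between $v_1$ and $v_2$, and only by one.

Subtract the loads of the completed walk and the reserved part from $w$. All their nodes lie in $X$ or in layers numbered below $g$. Hence no capacity changes inside $C(F_{g-1}\cup T)$. Each remaining front and rear contains a whole layer numbered $g$, whose rank is $\Phi(q-1,\lambda_{g-1}+k)$. The induction hypothesis, with $F_{g-1}\cup T$ in place of $F_0$, completes the other commodities. This contradicts our assumption. □

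A *slot* of a routing $P_1,\dots,P_k$ is a pair $(i,a)$ with $a\in P_i$. Given an integer $\Lambda$, call the slot *inner* if the part of $P_i$ up to the tail of $a$ and the part from the head of $a$ onward both have rank at least $\Lambda$.

**Lemma 5.** *There is a constant $\Lambda\ge1$ with the following property. For every routing and every subgraph $H$ containing a wall, there is a second routing whose load on each arc $a\notin H$ is at most the number of slots of the first routing on $a$ that are not inner.*

*Proof.* Put $y_0=0$, $y_{j+1}=\max_{q\le k}\Phi(q,2ky_j)$, and $\Lambda=2y_{k+1}$. The sets $I_j=\{i:\rho(P_i)\ge2y_j\}$ are nested, so $I_j=I_{j+1}$ for some $j\le k$.

Keep the paths $P_i$ with $i\notin I_j$. They avoid some core $C(F_0)$ with $|F_0|\le2ky_j$. Each other path has a prefix and a suffix that are disjoint and have rank $y_{j+1}$. Take these as fronts and rears. No slot of a kept path, a front, or a rear is inner.

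For $a\in H$, let $w(a)$ be $u_a$ minus the load of the kept paths. For $a\notin H$, let $w(a)$ be the load of the fronts and rears. Apply Lemma 4 and add the kept paths. □

### 3.3. Candidate cut-sets

We first normalize the instance. Replace each node by a directed path of zero-cost arcs with capacity $k$. Along this path, attach first the incoming arcs, then the terminals, and then the outgoing arcs, using a separate node for each arc. Every node is now incident with at most three arcs.

Next, multiply all costs by $k|A|+1$ and add one to each routing cost. An optimal solution of the new instance is optimal for the old one. Define the *length* of an arc by $\ell(a)=f_a+c_a>0$, and let $\ell$ of a subgraph be the total length of its arcs. A used arc costs between $\ell(a)$ and $k\ell(a)$.

Fix $\Lambda$ from Lemma 5. Let $\omega$ be given by Theorem 2 for $m=5\Lambda$, and put $h=16\omega$.

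An *$r$-tie* from a path $\sigma$ to a node set $Y$ consists of $h$ *round trips*. Each round trip is an outgoing path from a node of $\sigma$ to a node $y\in Y$, together with a returning path from $y$ to a node of $\sigma$, of total length at most $r$. The $h$ nodes $y$ are distinct, the outgoing paths are arc-disjoint, and the returning paths are arc-disjoint. A node lies on at most four paths of each kind, including a possible one-node path. Hence

$$\text{every set of fewer than } 2\omega \text{ nodes is avoided by some round trip of a tie.} \tag{6}$$

An arc *crosses* a node set if exactly one of its ends is in the set.

**Lemma 6.** *A family $\mathcal F_0$ of node sets with the following property can be computed in polynomial time. Let $r>0$, let $\sigma$ be a path with $\ell(\sigma)\le r$, and suppose there is no $r$-tie from $\sigma$ to $Y$. Take any $p$ paths, each of length at most $\kappa r$. Then some $X\in\mathcal F_0$ misses $Y$, omits fewer than $h$ nodes of $\sigma$, and is crossed at most $p(16\kappa+6h+2)$ times in total by these paths.*

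*Proof.* Take two copies of $G$ with unit capacities and lengths $\ell$. Add zero-length, uncapacitated arcs from a source to the nodes of $\sigma$ in copy 1, and from the nodes of $\sigma$ in copy 2 to a sink. For each $y\in Y$, add a zero-length arc of capacity one from its first copy to its second.

Choose an integral flow that maximizes $r$ times its value minus its length. It decomposes into paths of length at most $r$. There are fewer than $h$ of them, as there is no tie. Let $Y_0$ be the set of nodes at which they change copies. No flow path uses an arc of $\sigma$, because it could then be shortened.

Cut $\sigma$ greedily into at most four node-disjoint subpaths of length at most $r/4$. Let $T$ be the set of their end nodes. Let $d_1(v)$ be the residual distance from $T$ to $v$ within copy 1, and $d_2(v)$ the residual distance from $v$ to $T$ within copy 2. Optimality excludes negative cycles.

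Both distances are at most $r/4$ on $\sigma$. For $y\in Y\setminus Y_0$ we have $d_1(y)+d_2(y)\ge r$, since otherwise an augmentation would improve the flow. Choose $\theta$ uniformly in $(r/4,r/2)$ and put

$$X=\{v:\ d_1(v)\le\theta,\ d_2(v)\le\theta\}\setminus Y_0.$$

This set misses $Y$ and contains every node of $\sigma$ outside $Y_0$.

If $a=(v,v')$ carries no flow in copy 2, then $d_2(v)\le\ell(a)+d_2(v')$. So $a$ enters $\{d_2\le\theta\}$ with probability at most $4\ell(a)/r$. Along a flow path $d_2$ is non-increasing, so each flow path has at most one arc entering this set. A path of length at most $\kappa r$ thus enters the set at most $4\kappa+h$ times in expectation, and crosses it at most $8\kappa+2h+1$ times.

The same bound holds for $\{d_1\le\theta\}$, by counting exits. Removing $Y_0$ adds at most $2h$ crossings per path. Some $\theta$ therefore achieves the stated total.

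It remains to list the possible sets $X$. The flow in each copy has minimum length for its supply vector, and its total supply is less than $h$. A residual distance from $v$ to $v'$ equals the change in that minimum when one unit of supply is added at $v$ and one unit of demand at $v'$. It can therefore be computed from the supply vector alone. So $X$ is determined by two supply vectors, the sets $T$ and $Y_0$, and the position of $\theta$ among the distances. There are $|N|^{O(h)}$ choices, and $\mathcal F_0$ lists the resulting sets. □

### 3.4. Balanced cut-sets for an optimal routing

Fix an optimal routing $P_1,\dots,P_k$. An *interval* is a subpath of some $P_i$. To *cut* a path into intervals is to partition its nodes into consecutive subpaths. Define the constants

$$n_1=2k(3\Lambda+5)+3,\qquad p=2kn_1,\qquad n_0=2\omega+3\Lambda p+1,$$

$$\kappa=(k^2+k+1)(1+hn_0^2+3h\Lambda n_1).$$

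A *window* is an interval cut into $n_0$ intervals $\sigma_1,\dots,\sigma_{n_0}$, called *blocks*. Its *price* is the least $r$ such that the window has length at most $r$ and there is an $r$-tie from every block to every other block. The price is positive and may be infinite.

In the next two lemmas, fix a window of finite price $r$. Let $H_0$ be the union of the window and one $r$-tie for each ordered pair of distinct blocks. A block is *$F$-good* if it has two neighboring blocks and all three avoid $F$. At most $3|F|+2$ blocks are not $F$-good.

**Lemma 7.** *$H_0$ contains a wall $\Gamma$ such that, whenever $|F|<\Lambda$, every $F$-good block lies in $C(F)$.*

*Proof.* We pick a well-linked set along the window, following the idea of Lemma 4.4 in Kawarabayashi and Kreutzer (2015). Choose $z_i\in\sigma_{2i}$ for $i=1,\dots,\omega$, and let $Z$ be the set of these nodes.

Let $Z',Z''\subseteq Z$ have equal size. Common nodes can be joined by one-node paths, so assume the two sets are disjoint. Take any $F$ with $|F|<|Z'|$. For some $z_i\in Z'$, the subpath from $z_i$ to the end of $\sigma_{2i+1}$ avoids $F$, because these subpaths are disjoint. Likewise, for some $z_j\in Z''$, the subpath from the start of $\sigma_{2j-1}$ to $z_j$ avoids $F$. The blocks $\sigma_{2i+1}$ and $\sigma_{2j-1}$ either coincide or, by (6), are joined by a path avoiding $F\cup Z$. So $z_i$ reaches $z_j$ while avoiding $F$ and the rest of $Z$. By Menger's theorem, $Z$ is well-linked in $H_0$.

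Let $\Gamma$ be the wall of order $5\Lambda$ given by Theorem 2, and let $|F|<\Lambda$. If $\sigma_i$ and $\sigma_j$ are $F$-good, then every node of $\sigma_i$ reaches every node of $\sigma_j$ in $H_0-F$. To see this, walk forward into $\sigma_{i+1}$, pass to $\sigma_{j-1}$ by (6) if it is a different block, and walk forward again. All $F$-good blocks thus lie in one strong component.

Consider $5\Lambda$ disjoint paths from $Z$ to distinct cycles of $\Gamma$. At most $|F|$ of them meet $F$, at most $|F|$ end on a cycle meeting $F$, and at most $3|F|+2$ start in a block that is not $F$-good. Since $5|F|+2<5\Lambda$, one of them leads from our component to $C(F)$ in $H_0-F$. The paths from the cycles to $Z$ give a way back in the same manner. So the component is $C(F)$. □

Call an interval *short* if its length is at most $\kappa r$, and *long* otherwise. Call it *attached* if at least $3\Lambda$ blocks of the window have an $r$-tie to it. A long interval that is not attached is *remote*.

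**Lemma 8.** *The paths $P_1,\dots,P_k$ can be cut into at most $p$ intervals in total, each short or remote.*

*Proof.* From each path, repeatedly remove the shortest prefix that is long and attached. Suppose this happens fewer than $n_1$ times on every path. Split the last node off each removed prefix. The resulting intervals and the remainders are all short or remote, and there are at most $p$ of them.

Suppose instead that some path begins with $n_1$ consecutive long attached intervals $\tau_1,\dots,\tau_{n_1}$. Form $H_1$ by adding to $H_0$, for each $\tau_j$, ties from $3\Lambda$ different blocks. Then

$$(k^2+k+1)\,\ell(H_1)\le\kappa r. \tag{7}$$

Let $|F|<\Lambda$. One of the blocks tied to $\tau_j$ is $F$-good, and some round trip of its tie avoids $F$. By Lemma 7, $\tau_j$ meets $C(F)$. Thus every $\tau_j$ has rank at least $\Lambda$ with respect to $\Gamma$, in $H_1$ and in every larger subgraph.

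Let $R$ be the interval spanned by $\tau_2,\dots,\tau_{n_1-1}$. We first bound its routing cost. Apply Lemma 5 with $H=H_1$. The slots of our path along $R$ are inner. So no load outside $H_1$ rises, and the load on each arc of $R$ outside $H_1$ falls. The cost on $H_1$ rises by at most $k\ell(H_1)$. Optimality gives

$$\sum_{a\in R\setminus H_1}c_a\le k\,\ell(H_1). \tag{8}$$

We now vacate one of the intervals. Along each $P_i$, flag the first $3\Lambda+5$ distinct intervals $\tau_j$ that it meets, or all of them if it meets fewer. Do the same reading $P_i$ backwards. By the choice of $n_1$, some $\tau^*$ among $\tau_2,\dots,\tau_{n_1-1}$ is not flagged. Let $H_2$ consist of $H_1$ and all arcs of $R$ outside $\tau^*$.

We claim that a set meeting $3\Lambda+5$ of the $\tau_j$ has rank at least $\Lambda$ in $H_2$. Let $|F|<\Lambda$. Suppose that $\tau_{j-1},\tau_j,\tau_{j+1}$ all lie in $R$, avoid $F$, and differ from $\tau^*$. They then span a path of $H_2-F$ that meets $C(F)$ both before and after $\tau_j$, so $\tau_j\subseteq C(F)$. These conditions fail for at most $4+3(\Lambda-1)+3=3\Lambda+4$ indices. The claim follows.

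A path that meets $\tau^*$ meets $3\Lambda+5$ of the intervals before its first visit, and as many after its last. By the claim, every slot on an arc of $\tau^*$ is inner with respect to $H_2$.

Apply Lemma 5 to the optimal routing with $H=H_2$. The new routing uses no arc of $\tau^*$ outside $H_1$, which saves at least $\ell(\tau^*)-\ell(H_1)$. The cost on $H_1$ rises by at most $k\ell(H_1)$. The fixed costs on the rest of $H_2$ were already paid, so by (8) the cost there rises by at most $k^2\ell(H_1)$. No other cost rises. Optimality and (7) give $\ell(\tau^*)\le\kappa r$, although $\tau^*$ is long. □

Let $\mathcal F$ consist of $N$, all single-node sets, all intersections of at most $p+1$ members of $\mathcal F_0$, and the complements of all these sets. A slot is *inside* $X$, is *outside* $X$, or *crosses* $X$ according as both ends, neither end, or exactly one end of its arc lies in $X$.

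**Lemma 9.** *There are constants $b$ and $\eta$ with the following property. For every set $M$ of at least $b$ slots, some $X\in\mathcal F$ is crossed by at most $\eta$ slots of the routing, has more than $\eta$ slots of $M$ inside, and has more than $\eta$ slots of $M$ outside.*

*Proof.* Put

$$\gamma=p(32\kappa+6h+2),\qquad \eta=(p+1)\gamma+p,\qquad n_2=p+2p\kappa+1,$$

and $b=kn_0n_2(3\eta+2ph+2)$. Some path holds at least $b/k$ slots of $M$. Cut it into $n_2$ windows so that every block holds at least $3\eta+2ph+1$ slots of $M$.

Suppose first that some window has finite price. Let $r$ be the least price, and apply Lemma 8 to a window of that price. Each remote interval receives $r$-ties from fewer than $3\Lambda$ blocks of this window. Since $n_0>3\Lambda p$, some block $\sigma$ has no $r$-tie to any remote interval.

For each remote interval $Y$, apply Lemma 6 to $\sigma$, $Y$, and the short intervals. Let $X_1$ be the intersection of the resulting sets, or $N$ if there are none. It misses all remote intervals. It is crossed by at most $p\gamma$ slots within short intervals and by at most $p$ slots between intervals. It omits at most $ph$ nodes of $\sigma$, so more than $\eta$ slots of $M$ are inside it. If more than $\eta$ slots of $M$ are outside $X_1$, we are done. So assume that all but at most $2\eta$ slots of $M$ are inside $X_1$.

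If every price is infinite, take $r=2\ell(G)$, treat each $P_i$ as one short interval, and put $X_1=N$. The rest of the proof covers both cases.

Every block meets $X_1$, so no block lies within a remote interval. Hence all but at most $p$ windows lie within short intervals. The short intervals have total length at most $p\kappa r$, so at most $2p\kappa$ of these windows are longer than $r/2$. Some window therefore has length at most $r/2$. Its price exceeds $r/2$, so it has distinct blocks $\sigma'$ and $\tau'$ with no $(r/2)$-tie from $\sigma'$ to $\tau'$.

Apply Lemma 6 to $\sigma'$, $\tau'$, and the short intervals, with $r/2$ and $2\kappa$ in place of $r$ and $\kappa$. Call the resulting set $X_2$, and put $X=X_1\cap X_2\in\mathcal F$. This set still misses all remote intervals, so at most $(p+1)\gamma+p=\eta$ slots cross it. All slots of $M$ in $\tau'$ are outside $X$. Of those in $\sigma'$, all but at most $2\eta+2h$ are inside $X$. Both sides therefore hold more than $\eta$ slots of $M$. □

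### 3.5. The dynamic program

The cost of a binary vector $x=(x_a^i)$ is the value of (1) when exactly the used arcs are opened. Order such vectors by cost, breaking ties lexicographically. Suppose the instance is feasible, and let $x^*$ be the least feasible vector. Routing costs are positive, so $x^*$ is an optimal routing. Let $N^*$ be the set of nodes on its paths.

Deleting a set $M$ of slots from these paths leaves $|M|+k$ intervals, the *$M$-intervals*. Say that $M$ *describes* $U\subseteq N^*$ if:

1. every $M$-interval lies in $U$ or misses $U$;
2. for every $M$-interval $\sigma$ in $U$ and every $M$-interval $\tau$ missing $U$, some $X_{\sigma\tau}\in\mathcal F$ contains $\sigma$ and misses $\tau$.

Call $U$ *describable* if at most $b+2k$ slots describe it. The empty set of slots describes $N^*$.

**Lemma 10.** *Every describable set with at least two nodes is the disjoint union of two non-empty describable sets.*

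*Proof.* Let $M$ describe $U$, and let $X\in\mathcal F$. Let $M'$ consist of the slots of $M$ inside $X$ and all slots crossing $X$. Every $M'$-interval either misses $X$, or lies in $X$ and within a single $M$-interval.

It follows that $M'$ describes $U\cap X$. Condition 1 is immediate. For condition 2, use $X$ itself if $\tau$ misses $X$. Otherwise use the set that separates the two enclosing $M$-intervals. Since $\mathcal F$ is closed under complements, the same construction describes $U\setminus X$.

Now take $M$ of minimum size. If $|M|<b$, let $X$ be a single node of $U$. At most $2k$ slots cross $X$, so both parts are describable.

If $|M|\ge b$, take $X$ from Lemma 9. Each part loses more than $\eta$ slots and gains at most $\eta$, so both are described by fewer than $|M|$ slots. By minimality neither part equals $U$, and hence both are non-empty. □

**Theorem 3.** *For every fixed $k$, model (1)–(3) can be solved in polynomial time on all directed networks in which every capacity exceeds $k/2$.*

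*Proof.* Normalize the instance as in Section 3.3, and put $b'=b+3k$. Let $\mathcal G$ be the family of unions of at most $b'$ sets, each an intersection of at most $b'$ members of $\mathcal F$. The *balance* of a vector $x$ is the vector of left-hand sides of (2).

A *state* is a pair $(X,\delta)$, where $X\in\mathcal G$ and $\delta$ is an integer vector, indexed by nodes and commodities, with $\|\delta\|_1\le2b'$. There are polynomially many states. A *candidate* for $(X,\delta)$ is a binary vector that respects $u$, has balance $\delta$, and uses only arcs with tails in $X$.

Each state stores at most one vector. When a vector is *offered*, every state for which it is a candidate stores it, unless that state already holds a smaller vector. The algorithm is as follows.

1. Offer every binary vector whose used arcs all leave one node, including the zero vector.
2. For $|N|$ rounds, offer every sum of two vectors stored at the start of the round.
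3. Return the least stored vector satisfying (2). If there is none, report infeasibility.

Node degrees are at most three, so all steps take polynomial time. Any returned vector is feasible. It remains to show that $x^*$ is stored whenever the instance is feasible.

For a describable set $U$, let $x_U$ be the restriction of $x^*$ to the arcs with tails in $U$, and let $\delta_U$ be its balance. The vector $x_U$ consists of at most $b'$ subpaths, so $\|\delta_U\|_1\le2b'$. The set

$$X_U=\bigcup_\sigma\bigcap_\tau X_{\sigma\tau}$$

belongs to $\mathcal G$ and satisfies $X_U\cap N^*=U$. Here an empty intersection means $N$.

The vector $x_U$ is the least candidate for $(X_U,\delta_U)$. Indeed, suppose that $x'$ were a smaller candidate. The arcs used by $x^*-x_U$ have their tails outside $X_U$, so neither $x_U$ nor $x'$ uses them. Then $x^*-x_U+x'$ is feasible and smaller than $x^*$, a contradiction. Once offered, $x_U$ is therefore stored permanently.

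If $|U|=1$, then $x_U$ is offered in step 1. Otherwise Lemma 10 gives $x_U=x_{U_1}+x_{U_2}$ for two smaller describable sets. By induction, $x_U$ is stored after at most $|U|$ rounds. Taking $U=N^*$ shows that $x^*$ is stored. □

Since $L>k/2$ exactly when $k\le2L-1$, Theorems 1 and 3 give the full classification.

**Theorem 4.** *Fix positive integers $L$ and $k$. NDCL with arc capacity $L$ and $k$ commodities is solvable in polynomial time if $k\le2L-1$. Its decision version, with costs written in binary, is NP-complete if $k\ge2L$.*

## 4. Conclusions

With a fixed number of unit-demand commodities, directed fixed-charge network design becomes NP-complete when that number reaches twice the arc capacity, and it is polynomial before then. At the threshold, two disjoint groups of commodities can each fill an arc, and they can block one another through a long sequence of switches. Below it, any two such groups overlap, and a common commodity can be rerouted.

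Two questions remain. Our reduction needs exponentially large fixed costs, so it does not locate the threshold for strong NP-hardness. Also, the exponent of our algorithm depends on the directed grid theorem and on the recursion in Lemma 4. A direct algorithm with a small exponent would be of interest even for capacity two and three commodities.

## References

Amiri, S., 2026. Directed $k$ disjoint shortest paths is polynomial for every fixed $k$. arXiv:2611.36595.

Bentert, M., Cavallaro, D., Heindl, A., Kawarabayashi, K., Kreutzer, S., Schröder, J., 2026. The directed disjoint paths problem with congestion, in: Proceedings of SODA 2026. arXiv:2507.12096.

Cao, Y., Qi, H., Wang, H., 2026. Directed $k$-disjoint shortest paths in polynomial time. arXiv:2611.34013.

Cui, T., Mirchandani, P., n.d. Constant capacity multicommodity fixed-charge network design problems. Manuscript, University of Pittsburgh.

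Edwards, K., Muzi, I., Wollan, P., 2017. Half-integral linkages in highly connected directed graphs, in: Proceedings of ESA 2017.

Exact algorithms for capacitated $(p,q)$-flexible $s$–$t$ connectivity with nonlinear costs and multiple budgets, 2026. Preprint, arXiv:2612.36151.

Feldman, J., Ruhl, M., 2006. The directed Steiner network problem is tractable for a constant number of terminals. SIAM Journal on Computing 36, 543–561.

Fortune, S., Hopcroft, J., Wyllie, J., 1980. The directed subgraph homeomorphism problem. Theoretical Computer Science 10, 111–121.

Giannopoulou, A.C., Kawarabayashi, K., Kreutzer, S., Kwon, O., 2022. Directed tangle tree-decompositions and applications, in: Proceedings of SODA 2022.

Johnson, T., Robertson, N., Seymour, P.D., Thomas, R., 2001. Directed tree-width. Journal of Combinatorial Theory, Series B 82, 138–154.

Kawarabayashi, K., Kreutzer, S., 2015. The directed grid theorem, in: Proceedings of STOC 2015. Full version: arXiv:1411.5681.

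Kawarabayashi, K., Kreutzer, S., Kwon, O., Xie, Q., 2020. Half-integral Erdős–Pósa property of directed odd cycles. arXiv:2007.12257, version of July 2020.

Lochet, W., Ramanujan, M.S., Saurabh, S., 2026. Directed disjoint shortest paths via guillotine cuts. arXiv:2611.36548.

Robertson, N., Seymour, P.D., 1995. Graph minors. XIII. The disjoint paths problem. Journal of Combinatorial Theory, Series B 63, 65–110.
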